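# The Largest Safe Step in Gaussian Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods choose each update so that the expected return changes by at least a prescribed amount. Their step sizes come from quadratic lower bounds, which are sufficient for safety but not necessary. We determine exactly which updates are safe, given first-order information on the return. For a general policy class, the answer is a concave program built on a two-dimensional recursion. For Gaussian policies we remove the recursion in a large family of cases, including all joint updates of the mean and an isotropic variance, and all updates of a full covariance matrix at fixed mean. No lower bound on the variance is needed. We then find the optimal constants in the quadratic bounds and show that even these bounds can lose an unbounded factor. When the return is within a fraction $\varepsilon$ of its upper limit, we give an asymptotically exact closed-form guarantee that can exceed them by a factor of order $1/(\varepsilon\log^2(1/\varepsilon))$.

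## 1 Introduction

A reinforcement learning agent that trains on a physical system pays for every bad policy it tries. Policy gradient (PG) methods are a common choice in such applications, usually with Gaussian policies whose variance sets the amount of exploration. It is then natural to require that no update, of the mean or of the variance, lower the expected return by more than a given amount.

Guarantees of this kind go back to conservative policy iteration [7] and were developed for PG in [18, 17]. Papini, Battistello and Restelli [16] extended them to a learned variance. Their main theorem gives a safe step along an arbitrary direction, using a curvature constant of order $(1-\gamma)^{-3}$, where $\gamma$ is the discount factor. They update the mean and the variance in turns, and leave full covariance matrices open. Yuan, Gower and Lazaric [25] reduced the constant to order $(1-\gamma)^{-2}$, and Vaswani et al. [24] obtained a comparable bound that is independent of the parametrization. To our knowledge, these are the best available guarantees of this type. Recent lower bounds for PG [3, 14] concern sample complexity and do not address the safety of a step. Each existing rule finds the steps that one particular lower bound accepts, which leaves open the question of which steps are safe.

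The closest exact results come from randomized smoothing. There, the worst-case value of a Gaussian-smoothed function is computed from its value and gradient by Neyman–Pearson arguments [12, 10]; see [26] for regression. We borrow this viewpoint. Those works treat one Gaussian draw of fixed variance, whereas an environment selects its states adaptively. For mean shifts at fixed variance, adaptive choices are known to be dominated by a single largest shift [4, 9]. With a free variance this comparison breaks down: for equal sample sizes, a normal linear model with larger regressors does not dominate one with smaller regressors [5]. Our main technical step is to show that domination is restored along straight lines in the natural parameters, even under adaptivity.

We make two contributions. The first is a necessary and sufficient condition for safety, for general policies (Theorem 3.1) and in explicit form for Gaussian ones (Theorem 4.4). The second is a set of closed-form step sizes with matching worst-case tasks (Theorems 4.6 and 4.7). Section 2 recalls the setting and the existing guarantees. Section 3 treats general policies, and Section 4 Gaussian policies. Section 5 covers estimated gradients, and Section 6 compares the bounds numerically. All proofs are in Appendix A.

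## 2 Preliminaries

This section fixes the notation and states the results that we improve.

### 2.1 Policy Gradient Fundamentals

Fix $\gamma\in(0,1)$, a reward bound $R>0$ and a set $\Phi\subseteq\mathbb R^m$. A *task* is a Markov decision process with discount $\gamma$ and rewards in $[-R,R]$, together with a measurable feature map from states to $\Phi$. The state space is arbitrary, and transitions may be deterministic. In a state with features $\phi$, the policy draws its action from a positive density $p_\theta(\cdot|\phi)$, differentiable in $\theta$.

Write $\phi_n,a_n,r_n$ for the features, action and reward at step $n\ge1$. The return is $J(\theta)=\mathbb E\sum_{n\ge1}\gamma^{n-1}r_n$, so $|J|\le J_{\max}:=R/(1-\gamma)$. Unless otherwise indicated, expectations refer to the current parameter $\theta$. For a candidate $\theta'$, let

$$\ell_n=\prod_{i\le n}\frac{p_{\theta'}(a_i|\phi_i)}{p_\theta(a_i|\phi_i)},\qquad \mathbf S_n=\sum_{i\le n}\nabla\log p_\theta(a_i|\phi_i).$$

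A change of measure and the GPOMDP formula [1] give

$$J(\theta')=\sum_{n\ge1}\gamma^{n-1}\mathbb E[r_n\ell_n],\qquad \nabla J(\theta)=\sum_{n\ge1}\gamma^{n-1}\mathbb E[r_n\mathbf S_n].\tag{1}$$

We assume only that (1) holds and that $\sup_\phi\mathbb E\|\nabla\log p_\theta(a|\phi)\|<\infty$ at the current $\theta$. This covers Gaussian policies and the smoothing policies of [17]. Throughout, $T$ is an independent random time with $\mathbb P(T=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$.

A *Gaussian policy* on $\mathbb R^d$ has $\theta=(M,\Sigma)$ with $\Sigma\succ0$, and

$$p_\theta(\cdot|\phi)=\mathcal N(M\phi,\Sigma),\qquad \Phi=\{\phi:\|\phi\|\le\varphi\},\quad\varphi>0.$$

For $d=1$ we also write $M=\upsilon^\top$ and $\Sigma=\sigma^2=e^{2\omega}$, as in [16]. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Safe Policy Gradients

The agent does not know the task. It knows that $(J(\theta),\nabla J(\theta))$ lies in some convex set $\mathcal I$. For instance, $\mathcal I$ may fix one directional derivative, fix the whole gradient, or be a confidence region.

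**Definition 2.1.** The *guaranteed improvement* $\Gamma(\theta';\mathcal I)$ is the infimum of $J(\theta')-J(\theta)$ over all tasks consistent with $\mathcal I$. The update is *safe* for a requirement $C\in\mathbb R$ if $\Gamma(\theta';\mathcal I)\ge C$.

A policy class is $(\psi,\kappa,\xi)$-smoothing if these constants bound $\mathbb E\|\nabla\log p_\theta\|$, $\mathbb E\|\nabla\log p_\theta\|^2$ and $\mathbb E\|\nabla^2\log p_\theta\|$, uniformly in $\theta$ and $\phi$. Let $x$ be a unit vector with slope $\lambda=\langle\nabla J(\theta),x\rangle$. Theorem 4.3 of [16] combines the inequality

$$J(\theta+\eta x)-J(\theta)\ge\eta\lambda-\frac L2\eta^2\tag{2}$$

with the constant $L=\frac{R}{(1-\gamma)^2}\big(\frac{2\gamma\psi^2}{1-\gamma}+\kappa+\xi\big)$ to obtain the safe step $(\lambda+\sqrt{\lambda^2-2LC})/L$. Yuan et al. [25] remove the term in $\psi$. The bound of [24] penalizes the average Kullback–Leibler (KL) divergence between the two policies with coefficient $2R/(1-\gamma)^2$. For small Gaussian updates, its worst case over states has the same curvature as that of [25].

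## 3 Exact Guarantees

We first compute the guaranteed improvement for an arbitrary policy class. Given a vector $\beta$, define $W^0_\beta=0$ and, for $l\ge0$ and $y\in\mathbb R$,

$$W^{n+1}_\beta(l,y)=\sup_{\phi\in\Phi}\ \mathbb E_{a\sim p_\theta(\cdot|\phi)}\Big[\,|l'-y'|+\gamma W^n_\beta(l',y')\Big],\tag{3}$$

where $l'=l\,p_{\theta'}(a|\phi)/p_\theta(a|\phi)$ and $y'=y+\langle\beta,\nabla\log p_\theta(a|\phi)\rangle$. The sequence increases to a finite limit $W_\beta$. Let $\mathcal D$ be the set of pairs $(J(\theta),\nabla J(\theta))$ produced by all tasks.

**Theorem 3.1.** *If the relative interiors of $\mathcal I$ and $\mathcal D$ intersect, then*

$$\Gamma(\theta';\mathcal I)=\sup_{\beta_0,\beta}\Big\{\inf_{(j,g)\in\mathcal I}\big(\beta_0j+\langle\beta,g\rangle\big)-R\,W_\beta(1,1+\beta_0)\Big\}.\tag{4}$$

*Without this condition, the right side is still a lower bound.*

When only the slope is known, as in [16], the condition holds whenever $|\lambda|$ is below the supremum of the possible slopes. Formula (4) then accepts every step that (2) accepts, and each step it rejects violates the requirement in some task with the observed slope. The recursion has two state variables whatever the dimension of the problem, but it still has to be solved. For Gaussian policies we can often avoid it.

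## 4 Safe Exploration

We now turn to Gaussian policies and let the mean and the covariance move together.

### 4.1 Joint Updates

A *direction* is a nonzero pair $x=(U,A)$, with $U\in\mathbb R^{d\times m}$ and $A$ a symmetric $d\times d$ matrix. For $\eta$ in the open interval $D=\{\eta:I-\eta A\succ0\}$, define $\theta_\eta=(M_\eta,\Sigma_\eta)$ by

$$M_\eta=M+\eta\,\Sigma^{1/2}(I-\eta A)^{-1}U,\qquad \Sigma_\eta=\Sigma^{1/2}(I-\eta A)^{-1}\Sigma^{1/2}.\tag{5}$$

This is a straight line in the natural parameters $(\Sigma^{-1}M,\Sigma^{-1})$, which are also used for policy search in [15]. Every target $(M',\Sigma')$ is reached at $\eta=1$ by taking $A=I-\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$ and $U=(I-A)\Sigma^{-1/2}(M'-M)$. The slope of $J(\theta_\eta)$ at zero is

$$\lambda=\langle\nabla_MJ,\Sigma^{1/2}U\rangle+\langle\nabla_\Sigma J,\Sigma^{1/2}A\Sigma^{1/2}\rangle.$$

Let $\alpha_j$ be the distinct eigenvalues of $A$, with eigenprojections $P_j$ of rank $d_j$.

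**Lemma 4.1.** *Let $z=\Sigma^{-1/2}(a-M\phi)$ and $X_\phi=\langle U\phi,z\rangle+\frac12(z^\top Az-\operatorname{tr}A)$. For $\eta\in D$, we have $p_{\theta_\eta}(a|\phi)/p_\theta(a|\phi)=e^{\eta X_\phi-k_\phi(\eta)}$, where*

$$k_\phi(\eta)=\sum_j\left[-\frac{d_j}2\big(\log(1-\eta\alpha_j)+\eta\alpha_j\big)+\frac{\eta^2\|P_jU\phi\|^2}{2(1-\eta\alpha_j)}\right].\tag{6}$$

*Moreover, $k_\phi(\eta)=\mathrm{KL}\big(p_\theta(\cdot|\phi)\,\|\,p_{\theta_\eta}(\cdot|\phi)\big)$.*

**Definition 4.2.** A direction is *aligned* if a single $\phi^\star\in\Phi$ maximizes $\|P_jU\phi\|$ for all $j$.

A direction is aligned if $A$ is a multiple of the identity, or if $U$ has rank at most one. This includes:

- every update with scalar actions;
- every change of the mean combined with a rescaling of the covariance;
- every change of a full covariance matrix, alone or with a rank-one change of $M$.

Choose $u\in\mathbb R^d$ with $\|P_ju\|=\varphi\|P_jU\|$ for all $j$, and let $k$ be the function (6) with $u$ in place of $U\phi$. Let $Y_n$ be the sum of $n$ independent copies of $\langle u,z\rangle+\frac12(z^\top Az-\operatorname{tr}A)$, where $z\sim\mathcal N(0,I)$. Set

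$$Y=Y_T,\qquad Z_\eta=e^{\eta Y-Tk(\eta)}.$$

The law of $(T,Y)$ does not depend on the task. Nevertheless, it describes the return of every task along the whole line.

**Theorem 4.3.** *For every direction and every task, there is a measurable $h:\mathbb N\times\mathbb R\to[-1,1]$ such that*

$$J(\theta_\eta)=J_{\max}\,\mathbb E[h(T,Y)Z_\eta]\quad\text{for all }\eta\in D,\qquad \lambda=J_{\max}\,\mathbb E[h(T,Y)Y].\tag{7}$$

*If the direction is aligned, every such $h$ arises from a task with two state variables, deterministic transitions and constant features.*

For an aligned direction, the possible slopes therefore form the interval $[-\lambda_{\max},\lambda_{\max}]$, where $\lambda_{\max}=J_{\max}\mathbb E|Y|$. We can now state the main result.

**Theorem 4.4.** *Fix an aligned direction and $\eta\in D$. Let $\mathcal I\subseteq\mathbb R^2$ be a closed convex set containing the pair $(J(\theta),\lambda)$ of at least one task. The minimum of $J(\theta_\eta)-J(\theta)$ over the tasks with $(J(\theta),\lambda)\in\mathcal I$ is attained and equals*

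$$\sup_{\beta_0,\beta\in\mathbb R}\Big\{\inf_{(j,g)\in\mathcal I}(\beta_0j+\beta g)-J_{\max}\,\mathbb E\big|Z_\eta-1-\beta_0-\beta Y\big|\Big\}.\tag{8}$$

*In particular, if only the slope $\lambda$ is known, the step $\eta$ is safe for $C$ if and only if*

$$\Gamma(\eta,\lambda):=\sup_{\beta\in\mathbb R}\Big\{\beta\lambda-J_{\max}\,\mathbb E\big|Z_\eta-1-\beta Y\big|\Big\}\ \ge\ C.\tag{9}$$

*For directions that are not aligned, (8) and (9) remain valid guarantees.*

The largest safe step is the supremum of the $\eta$ satisfying (9). The maximization over $\beta$ is concave, and any $\beta$ gives a valid certificate. Given $T=n$, the expression inside the absolute value is convex in $Y$, so it is negative on an interval. For scalar actions, the expectation is thus a geometrically weighted series of normal or noncentral chi-square integrals over intervals.

With $C=0$, inequality (2) never allows a step longer than $2\lambda_{\max}/L$. The exact condition has no such limit, much as the certified regions of [12] become unbounded at extreme gradients.

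**Corollary 4.5.** *For every aligned direction and every positive $\eta\in D$, we have $\Gamma(\eta,\lambda)>0$ for all $\lambda\le\lambda_{\max}$ close enough to $\lambda_{\max}$.*

With $U=0$ and $A=-I$, a steep enough slope thus allows the covariance to be divided by any given factor in one monotone update.

### 4.2 Explicit Step Sizes

We next find the best constants in bounds of the form (2). For $\zeta\sim\mathcal N(0,1)$, let

$$c_*=\mathbb E|\zeta^2-1|=\frac4{\sqrt{2\pi e}}\approx0.968.$$

Also set $\|x\|_\varphi^2=\varphi^2\|U\|^2+\frac12\|A\|_F^2$ and $e_\gamma=4\sqrt{1-\gamma}\,\big(3+\log\frac1{1-\gamma}\big)$.

**Theorem 4.6.** *(i) For every direction, aligned or not, and every $\eta$ with $|\eta|\|A\|<1$,*

$$J(\theta_\eta)-J(\theta)\ge\eta\lambda-\frac{L_x\,\eta^2}{2(1-|\eta|\|A\|)},\qquad L_x=\frac{c_\gamma R\,\|x\|_\varphi^2}{(1-\gamma)^2},\tag{10}$$

*where $c_\gamma=\min\{2,c_*+e_\gamma\}$. In every direction, (10) fails for some task if $c_\gamma$ is replaced by a number below $c_*-e_\gamma$.*

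*(ii) Let $d=1$. The smallest constants for which (2) holds in all tasks, for updates of $\upsilon$ and of $\omega$ respectively, satisfy*

$$L_\upsilon=\frac{c_*\varphi^2R}{\sigma^2(1-\gamma)^2},\qquad \Big(1-\frac{1-\gamma}6\Big)\frac{2c_*R}{(1-\gamma)^2}\le L_\omega\le\frac{2c_*R}{(1-\gamma)^2}.$$

For $\lambda>0$, part (i) gives the monotone joint step $\eta=2\lambda/(L_x+2\lambda\|A\|)$. Its constant is free of the dimensions and optimal as $\gamma\to1$. The term $e_\gamma$ is crude, however, and $c_\gamma<2$ requires $1-\gamma$ below roughly $6\cdot10^{-4}$. Part (ii) improves both constants of [25] by at least $\sqrt{\pi e/2}\approx2.07$ for every $\gamma$.

A much larger gain is available if the agent also knows its current return, as it must when enforcing a fixed performance threshold. Define the *gap* and the *relative slope* by

$$\varepsilon(\eta)=\frac{J_{\max}-J(\theta_\eta)}{2J_{\max}},\qquad\varepsilon=\varepsilon(0),\qquad\varrho=\frac{\lambda}{J_{\max}-J(\theta)}.$$

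The equation $\max_{\phi\in\Phi}k_\phi(\eta)=\log(1/\gamma)$ has one positive and one negative root in $D$. Call them $1/b_+$ and $-1/b_-$. They are the ends of a KL trust region of radius $\log(1/\gamma)$.

**Theorem 4.7.** *Fix any direction, aligned or not.*

*(i) In every task with $\varepsilon>0$, there is a unique $p\in(0,1)$ such that, with $q=1-p$,*

$$b_-\,q\log\frac e{\gamma q\varepsilon}-b_+\,p\log\frac e{\gamma p\varepsilon}=\varrho.\tag{11}$$

*For all $-1/b_-<\eta<1/b_+$,*

$$\frac{\varepsilon(\eta)}\varepsilon\le p\,\frac{(\gamma p\varepsilon)^{-\eta b_+}}{1-\eta b_+}+q\,\frac{(\gamma q\varepsilon)^{\eta b_-}}{1+\eta b_-}.\tag{12}$$

*(ii) Fix $\rho\in(-b_+,b_-)$ and $t\in\mathbb R$. Put $\Lambda=\log(1/\varepsilon)$, $\varrho=\rho\Lambda$ and $\eta=t/\Lambda$. For small $\varepsilon$ there are tasks with this gap and relative slope. As $\varepsilon\to0$, the supremum of $\varepsilon(\eta)/\varepsilon$ over these tasks and the right side of (12) both converge to*

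$$p_0e^{tb_+}+(1-p_0)e^{-tb_-},\qquad p_0=\frac{b_--\rho}{b_++b_-}.\tag{13}$$

The function (13) equals $1$ at $t=0$ and has derivative $-\rho$ there. For $\rho>0$, a step of order $1/\Lambda$ therefore removes a fixed fraction of the gap. For a mean update, $b_\pm=b=\|x\|_\varphi/\sqrt{2\log(1/\gamma)}$, and the minimum of (13) is $\sqrt{1-\rho^2/b^2}$.

In the same regime, (2) allows only monotone steps of order $\varepsilon\Lambda$ and guarantees an improvement of order $\varepsilon^2\Lambda^2$, even with the optimal constant. Theorem 4.7 increases both by a factor of order $1/(\varepsilon\Lambda^2)$. The gap is measured from $J_{\max}$, so this gain concerns tasks where nearly perfect returns are possible. Curvature bounds that shrink near the optimum were developed for tabular softmax policies in [11].

## 5 Approximate Framework

When the return and the gradient are estimated, we take $\mathcal I$ to be a confidence region.

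**Corollary 5.1.** *Suppose a random convex set $\widehat{\mathcal I}$ contains $(J(\theta),\nabla J(\theta))$ with probability at least $1-\delta$. Then, with probability at least $1-\delta$, every $\theta'$ for which the right side of (4), evaluated at $\widehat{\mathcal I}$, is at least $C$ satisfies $J(\theta')-J(\theta)\ge C$.*

*For a Gaussian policy whose slope along a direction is known to lie in $[\widehat\lambda-w,\widehat\lambda+w]$, the step $\eta$ is safe if*

$$\sup_{\beta\in\mathbb R}\Big\{\beta\widehat\lambda-|\beta|w-J_{\max}\,\mathbb E\big|Z_\eta-1-\beta Y\big|\Big\}\ge C.\tag{14}$$

*If the direction is aligned and (14) fails, some task with a slope in this interval violates the requirement.*

The direction and the step may be chosen from the same data as the confidence region. In [16, Assumption 5.1], both partial gradients are estimated within $\epsilon_\delta/\sqrt N$ from $N$ trajectories. For scalar actions, $\lambda=\sigma U\nabla_\upsilon J+\frac A2\nabla_\omega J$, so one can take $w=(\sigma\|U\|+|A|/2)\,\epsilon_\delta/\sqrt N$. The mean update and the exploratory variance update of [16] can then be merged into one step of the form (5), certified by (14).

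## 6 Examples

We evaluate the formulas at $\gamma=0.99$ with scalar actions. No simulation is involved.

**Curvature.** The table gives the constants in (2) in units of $R/(1-\gamma)^2$, with a further factor $\varphi^2/\sigma^2$ for the mean.

| | Mean update | Variance update |
|---|---|---|
| Papini et al. [16] | 128 | 189 |
| Yuan et al. [25] | 2 | 4 |
| Optimal (Theorem 4.6) | 0.968 | between 1.932 and 1.936 |

**Small gap.** Take a mean update with $\|x\|_\varphi=1$, $\varepsilon=10^{-3}$ and $\varrho=27$. The best step under (2) is guaranteed to close $0.006\%$ of the gap with the constant of [16], $0.36\%$ with that of [25], and $0.75\%$ with the optimal one. In Theorem 4.7 we have $b\approx7.053$ and $p\approx0.25$, and the step $\eta=0.06/b$ is guaranteed to close more than $10\%$.

## 7 Conclusions

We have characterized the policy updates that first-order information can certify as safe. For Gaussian policies and aligned directions, the worst case over all tasks reduces to a random walk observed at a geometric time, which yields an exact test for joint updates of the mean and the covariance. For other directions, the exact answer still requires the recursion (3), although the closed-form bounds are sharp in the limits $\gamma\to1$ and $\varepsilon\to0$.

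Optimality here is relative to what the agent knows. Regularity of the dynamics, or further statistics of the trajectories such as those used in [20, 22, 24], may certify more updates. Exact guarantees under such additional knowledge remain open.

## A Proofs

We begin with two auxiliary lemmas and then follow the order of the main text.

**Lemma A.1.** *Let $\mathcal K\subset\mathbb R\times\mathbb R^s$ be nonempty, bounded and convex, with projection $\mathcal D$ on $\mathbb R^s$. Let $\mathcal I\subseteq\mathbb R^s$ be convex, and put $H(b)=\sup_{(v,y)\in\mathcal K}(\langle b,y\rangle-v)$. Then*

$$\inf\{v:(v,y)\in\mathcal K,\ y\in\mathcal I\}\ \ge\ \sup_b\Big\{\inf_{y\in\mathcal I}\langle b,y\rangle-H(b)\Big\}.$$

*Equality holds if (a) the relative interiors of $\mathcal I$ and $\mathcal D$ intersect, or (b) $\mathcal K$ is compact, and $\mathcal I$ is closed and intersects $\mathcal D$. In case (b) the infimum on the left is attained.*

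*Proof.* The inequality follows from $v\ge\langle b,y\rangle-H(b)$ on $\mathcal K$.

Fenchel's theorem [19, Theorem 31.1] states that $\inf(f-g)=\sup(g^*-f^*)$ for a proper convex $f$ and a proper concave $g$, under either of two conditions. The first is that their domains have intersecting relative interiors. The second is that $f$ and $g$ are closed and the domains of their conjugates have intersecting relative interiors.

Take $f(y)=\inf\{v:(v,y)\in\mathcal K\}$, and let $g$ equal $0$ on $\mathcal I$ and $-\infty$ elsewhere. Then $f^*=H$ is finite everywhere and $g^*(b)=\inf_{y\in\mathcal I}\langle b,y\rangle$. Cases (a) and (b) imply the first and second condition, respectively. Attainment follows from compactness. ∎

**Lemma A.2.** *Let $\Omega_n=\Delta_1+\dots+\Delta_n$, where, given the past, each $\Delta_i$ has mean $0$, variance $1$ and fourth moment at most $15$. Then*

$$\big|\,\mathbb E|\Omega_n^2-n|-c_*n\,\big|\le4\sqrt n\,(3+\log n).$$

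*Proof.* We use Lindeberg's replacement argument. The function $g(y)=(n-y^2)_+$ is $2\sqrt n$-Lipschitz. Since $\mathbb E\Omega_n^2=n$, we have $\mathbb E|\Omega_n^2-n|=2\mathbb Eg(\Omega_n)$. Let $g_j(y)=\mathbb Eg(y+\sqrt j\zeta)$, so that $c_*n=2g_n(0)$. For $j\ge1$,

$$|g_j'''(y)|=j^{-1}\big|\mathbb E[g'(y+\sqrt j\zeta)(\zeta^2-1)]\big|\le2\sqrt n/j.$$

With $\zeta$ independent of the $\Delta_i$,

$$\mathbb Eg(\Omega_n)-g_n(0)=\sum_{i=1}^n\mathbb E\big[g_{n-i}(\Omega_{i-1}+\Delta_i)-g_{n-i}(\Omega_{i-1}+\zeta)\big].$$

For $i<n$, the Taylor terms up to order two cancel. Since $\mathbb E|\Delta_i|^3+\mathbb E|\zeta|^3\le\sqrt{15}+\sqrt3<6$, the summand is at most $2\sqrt n/(n-i)$ in absolute value. For $i=n$, the Lipschitz bound gives $4\sqrt n$. The total is at most $2\sqrt n(3+\log n)$. ∎

**Proof of Theorem 3.1.** Let $\mathcal K$ be the set of triples $(J(\theta')-J(\theta),J(\theta),\nabla J(\theta))$ over all tasks. It is bounded by (1). It is convex because a task can select one of two tasks by an initial coin toss recorded in the state. By Lemma A.1, it suffices to prove that $H(\beta_0,\beta)=R\,W_\beta(1,1+\beta_0)$.

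Let $B=\sup_\phi\mathbb E|\langle\beta,\nabla\log p_\theta\rangle|$. Likelihood ratios have mean one, so induction in (3) gives

$$W_\beta^n(l,y)\le\frac{l+|y|}{1-\gamma}+\frac B{(1-\gamma)^2}.$$

The same induction shows that the expectation in (3) is $(1-\gamma)^{-1}$-Lipschitz in each of $l$ and $y$, uniformly in $\phi$ and $n$.

Put $y_n=1+\beta_0+\langle\beta,\mathbf S_n\rangle$. By (1),

$$\beta_0J(\theta)+\langle\beta,\nabla J(\theta)\rangle-\big(J(\theta')-J(\theta)\big)=\sum_{n\ge1}\gamma^{n-1}\mathbb E[r_n(y_n-\ell_n)].\tag{15}$$

The pair $(\ell_n,y_n)$ starts at $(1,1+\beta_0)$ and evolves as in (3), with the task supplying the features. Backward induction gives $\sum_{n\le N}\gamma^{n-1}\mathbb E|\ell_n-y_n|\le W_\beta^N(1,1+\beta_0)$ for every $N$. Hence $H(\beta_0,\beta)\le R\,W_\beta(1,1+\beta_0)$.

For the converse, fix $N$ and $\epsilon>0$. Partition the half-plane $l\ge0$ into countably many small squares. By the uniform Lipschitz bound, for each of the $N$ stages and each square, one feature vector comes within $\epsilon$ of the supremum in (3) on the whole square. Build a task whose state before step $n$ is $(n-1,\ell_{n-1},y_{n-1})$. Use these features up to step $N$ and any fixed feature afterwards. Give the reward $R\operatorname{sign}(y_n-\ell_n)$, which is a function of the state and the action. All terms of (15) are then nonnegative, and their sum is at least $R\,(W_\beta^N(1,1+\beta_0)-N\epsilon)$. Let $\epsilon\to0$ and then $N\to\infty$. ∎

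**Proof of Lemma 4.1.** Under $\theta$, the vector $z$ is standard normal. Multiplying its density by $e^{\eta X_\phi}$ and completing the square gives a multiple of the Gaussian density with precision $I-\eta A$ and mean $\eta(I-\eta A)^{-1}U\phi$. This is the law of $z$ under (5). The logarithm of the multiple is

$$-\tfrac12\log\det(I-\eta A)-\tfrac\eta2\operatorname{tr}A+\tfrac{\eta^2}2(U\phi)^\top(I-\eta A)^{-1}U\phi,$$

which is (6). The KL identity follows from $\mathbb EX_\phi=0$. ∎

From now on, $X_i$ is the value of $X_{\phi_i}$ at step $i$, and

$$S_n=\sum_{i\le n}X_i,\qquad\ell_n(\eta)=\exp\Big(\eta S_n-\sum_{i\le n}k_{\phi_i}(\eta)\Big).$$

With this notation, (1) reads

$$J(\theta_\eta)=\frac{\mathbb E[r_T\ell_T(\eta)]}{1-\gamma},\qquad\lambda=\frac{\mathbb E[r_TS_T]}{1-\gamma}.\tag{16}$$

**Proof of Theorem 4.3.** We add an auxiliary variable to each $X_i$ so that the law of the sum no longer depends on the state. Comparing experiments by adjoining observations is a classical device [2, 23]. The variables needed here are built from centered and scaled noncentral chi-square laws with zero degrees of freedom [21].

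*Step 1: the auxiliary variable.* For $\phi\in\Phi$, let $\delta_j=\varphi^2\|P_jU\|^2-\|P_jU\phi\|^2\ge0$. By (6),

$$k(\eta)-k_\phi(\eta)=\sum_j\frac{\delta_j\eta^2}{2(1-\eta\alpha_j)}.$$

Each summand is the logarithm of a moment generating function on $D$. If $\alpha_j=0$, it belongs to $\mathcal N(0,\delta_j)$. Otherwise, let $\nu=\delta_j/(2\alpha_j^2)$, let $N$ be Poisson with mean $\nu$, and let $E_1,E_2,\dots$ be independent unit exponentials. The variable $\alpha_j(E_1+\dots+E_N-\nu)$ has logarithmic moment generating function

$$\nu\Big(\frac1{1-\eta\alpha_j}-1-\eta\alpha_j\Big)=\frac{\delta_j\eta^2}{2(1-\eta\alpha_j)}.$$

Summing independent such variables over $j$ gives a centered variable $V_\phi$, whose law depends measurably on $\phi$, with $\mathbb Ee^{\eta V_\phi}=e^{k(\eta)-k_\phi(\eta)}$ on $D$.

*Step 2: removing the dependence on the state.* Run the task under $\theta$. At step $i$, also draw $V_i$ from the law of $V_{\phi_i}$, using fresh randomness that does not affect the trajectory. Given the past and the current state, $X_i$ and $V_i$ are independent. Their sum therefore has conditional moment generating function $e^{k(\eta)}$ on $D$, which is a neighborhood of zero. It follows that the variables $X_i+V_i$ are independent and identically distributed, and that their partial sums have the law of $(Y_n)$. We identify these sums with $Y_n$.

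*Step 3: conditioning.* Given the whole trajectory, the $V_i$ are independent with the laws of $V_{\phi_i}$. Hence

$$\mathbb E\big[e^{\eta Y_n-nk(\eta)}\,\big|\,\text{trajectory}\big]=\ell_n(\eta),\qquad\mathbb E[Y_n\mid\text{trajectory}]=S_n.$$

Let $h(n,y)=\mathbb E[r_n/R\mid Y_n=y]\in[-1,1]$, which does not depend on $\eta$. Then

$$\mathbb E[r_n\ell_n(\eta)]=\mathbb E\big[r_ne^{\eta Y_n-nk(\eta)}\big]=R\,\mathbb E\big[h(n,Y_n)e^{\eta Y_n-nk(\eta)}\big].$$

Likewise, $\mathbb E[r_nS_n]=R\,\mathbb E[h(n,Y_n)Y_n]$. Substituting in (16) proves (7).

*Step 4: the converse.* If the direction is aligned, then $k_{\phi^\star}=k$. Given $h$, take the task with constant features $\phi^\star$, initial state $(0,0)$, transition $(n,y)\mapsto(n+1,y+X_{\phi^\star})$ and reward $R\,h(n+1,y+X_{\phi^\star})$. Here $X_{\phi^\star}$ is the function of the action defined in Lemma 4.1 at the fixed parameter $\theta$. In this task $(S_n)$ has the law of $(Y_n)$, so (16) becomes (7). ∎

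**Proof of Theorem 4.4.** Let $\mathcal K$ be the set of triples

$$J_{\max}\big(\mathbb E[h(Z_\eta-1)],\ \mathbb E[h],\ \mathbb E[hY]\big),\qquad h=h(T,Y),\quad|h|\le1.$$

Since $Z_\eta$ and $Y$ are integrable, $\mathcal K$ is a weak\*-continuous linear image of the unit ball of $L^\infty$. It is therefore convex and compact. Optimizing $h$ pointwise gives

$$H(\beta_0,\beta)=J_{\max}\,\mathbb E|Z_\eta-1-\beta_0-\beta Y|.$$

By Theorem 4.3, $\mathcal K$ contains the triple $(J(\theta_\eta)-J(\theta),J(\theta),\lambda)$ of every task. For aligned directions it contains no other points. Lemma A.1(b) gives (8). For $\mathcal I=\mathbb R\times\{\lambda\}$, the inner infimum is $-\infty$ unless $\beta_0=0$, which gives (9). ∎

**Proof of Corollary 4.5.** Each $Y_n$ is a nonconstant polynomial in Gaussian variables, so it has no atoms. The slope $\lambda_{\max}$ therefore forces $h=\operatorname{sign}Y$ almost surely, and

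$$\Gamma(\eta,\lambda_{\max})=J_{\max}\,\mathbb E[\operatorname{sign}(Y)(Z_\eta-1)].$$

Given $T=n$, the expectation is the covariance of $\operatorname{sign}Y_n$ with a strictly increasing function of $Y_n$. It is positive because the centered variable $Y_n$ takes both signs. Finally, $\Gamma(\eta,\cdot)$ is a supremum of affine functions, hence lower semicontinuous, so it stays positive near $\lambda_{\max}$. ∎

**Proof of Theorem 4.6(i).** Fix $t$ with $|t|\|A\|<1$, and write $\mathbb E_t$ for expectation under $\theta_t$. From (6),

$$k_\phi''(t)=\sum_j\Big[\frac{d_j\alpha_j^2}{2(1-t\alpha_j)^2}+\frac{\|P_jU\phi\|^2}{(1-t\alpha_j)^3}\Big]\le\iota:=\frac{\|x\|_\varphi^2}{(1-|t|\|A\|)^3}.$$

Let $\bar S_n=\sum_{i\le n}(X_i-k'_{\phi_i}(t))$ and $Q_n=\sum_{i\le n}k''_{\phi_i}(t)$. Under $\theta_t$, the process $\bar S_n$ is a martingale with predictable variance $Q_n$. Differentiating (16) twice gives

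$$\frac{d^2}{dt^2}J(\theta_t)=\sum_{n\ge1}\gamma^{n-1}\mathbb E_t\big[r_n(\bar S_n^2-Q_n)\big].\tag{17}$$

Each expectation can be differentiated because $S_n$ has exponential moments throughout $D$. The series can be differentiated because the first two derivatives of its $n$-th expectation are bounded by $R\sqrt{n\iota}$ and $2Rn\iota$.

Add an independent centered normal variable of variance $\iota-k''_{\phi_i}(t)$ to the $i$-th increment of $\bar S_n$, and divide by $\sqrt\iota$. Call the result $\Delta_i$, and let $\Omega_n=\sum_{i\le n}\Delta_i$. Given the trajectory, $\iota(\Omega_n^2-n)$ has mean $\bar S_n^2-Q_n$. By Jensen's inequality,

$$\Big|\frac{d^2}{dt^2}J(\theta_t)\Big|\le J_{\max}\,\iota\ \mathbb E_t|\Omega_T^2-T|.\tag{18}$$

Given the past and the current state, $\Delta_i$ has the form $\langle v,z\rangle+\frac12(z^\top Bz-\operatorname{tr}B)$, with $z$ standard normal, $B$ symmetric and $\|v\|^2+\frac12\operatorname{tr}B^2=1$. Expanding (6) shows that its fourth cumulant is

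$$3\operatorname{tr}B^4+12\|Bv\|^2\le12\big(\|v\|^2+\tfrac12\operatorname{tr}B^2\big)^2=12.$$

Its fourth moment is thus at most $15$, and Lemma A.2 applies. The function $\sqrt n(3+\log n)$ is concave on $[1,\infty)$ and $\mathbb ET=1/(1-\gamma)$, so

$$\big|(1-\gamma)\,\mathbb E_t|\Omega_T^2-T|-c_*\big|\le e_\gamma.\tag{19}$$

We also have $\mathbb E_t|\Omega_T^2-T|\le2\mathbb ET$. The right side of (18) is therefore at most $L_x(1-|t|\|A\|)^{-3}$, and integrating twice gives (10).

For the lower bound, take $t=0$ and a constant feature with $\|U\phi\|=\varphi\|U\|$. No noise needs to be added in this case. The task with state $(n,S_n)$ and reward $r_n=-R\operatorname{sign}(S_n^2-n\iota)$ makes (17) equal to $-J_{\max}\iota\,\mathbb E|\Omega_T^2-T|$. By (19), it violates (10) for small $\eta$ if the constant is below $c_*-e_\gamma$. ∎

**Proof of Theorem 4.6(ii).** For the mean, take $A=0$ and $\|U\|=1/\sigma$, so that $|\eta|$ is the length of the change in $\upsilon$. The $\Delta_i$ above are now independent standard normals, so the left side of (19) vanishes. The upper and lower bounds coincide and give $L_\upsilon$.

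For the variance, take $U=0$ and $A=1$, and let $s=-\frac12\log(1-\eta)$ be the change in $\omega$. Given $T=n$ and after reweighting by $Z_\eta$, the variable $Y+n/2$ is $e^{2s}$ times a gamma variable of shape $n/2$. The logarithm of a gamma variable of shape $\nu$ has density $f_\nu(y)=e^{\nu y-e^y}/\Gamma(\nu)$, where $\Gamma(\nu)$ is Euler's function. By Theorem 4.3, the possible returns are exactly the functions

$$s\mapsto J_{\max}\,\mathbb E\int\tilde h(T,y)\,f_{T/2}(y-2s)\,dy,\qquad|\tilde h|\le1.$$

Their second derivatives are bounded by $4J_{\max}\mathbb E\|f''_{T/2}\|_1$ in absolute value. The choice $\tilde h(n,\cdot)=-\operatorname{sign}f''_{n/2}$ attains the negative of this bound at $s=0$. Thus

$$L_\omega=4J_{\max}\,\mathbb E\|f''_{T/2}\|_1.\tag{20}$$

We have $f_\nu'=(\nu-e^y)f_\nu$ and $f''_\nu=((\nu-e^y)^2-e^y)f_\nu$. Put $r=1/(2\sqrt\nu)$. The second derivative changes sign at the two points $y_\pm$ with

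$$e^{y_\pm}=\nu+\tfrac12\pm\sqrt{\nu+\tfrac14}=\nu e^{\pm2\operatorname{arsinh}r}.$$

At these points $|f_\nu'|=e^{y_\pm/2}f_\nu$. Writing $\Gamma(\nu)=\sqrt{2\pi}\,\nu^{\nu-1/2}e^{-\nu+\mu}$, we obtain

$$\|f_\nu''\|_1=2\big(|f_\nu'(y_-)|+|f_\nu'(y_+)|\big)=c_*\,\nu\,e^{-\mu}\cosh\chi,$$

where $\chi=(2\nu+1)\operatorname{arsinh}r-\sqrt{\nu+1/4}$.

The quantity $2r^2\chi=(1+2r^2)\operatorname{arsinh}r-r\sqrt{1+r^2}$ vanishes at $r=0$ and has derivative $4r\operatorname{arsinh}r\in[0,4r^2]$. Hence $0\le\chi\le2r/3$ and $\cosh\chi\le e^{\chi^2/2}\le e^{1/(18\nu)}$.

Stirling's series [13, §5.11(ii)] gives $\frac1{12\nu}-\frac1{360\nu^3}\le\mu\le\frac1{12\nu}$. For $\nu\ge\frac12$, the lower bound exceeds $\frac1{18\nu}$. Consequently

$$c_*\big(\nu-\tfrac1{12}\big)\le\|f_\nu''\|_1\le c_*\nu.$$

Substituting $\nu=T/2$ in (20) completes the proof. ∎

**Proof of Theorem 4.7(i).** The function $\max_\phi k_\phi$ is convex on $D$, zero at the origin and positive elsewhere. It diverges at a finite end of $D$ by (6), and at an infinite end by convexity. So $b_\pm$ are well defined. The proof combines a tail bound of Lundberg–Kingman type [8] with the chord argument of Hoeffding [6].

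*Step 1: tails.* Since $k_\phi(1/b_+)\le\log(1/\gamma)$ for all $\phi$, the process $\gamma^ne^{S_n/b_+}$ is a nonnegative supermartingale starting at $1$. For $y\ge0$, let $\tau=\inf\{n:S_n>y\}$. Optional stopping and the strict inequality $S_\tau>y$ give $\mathbb E[\gamma^\tau;\tau<\infty]<e^{-y/b_+}$. Therefore

$$\mathbb P(S_T>y)\le\mathbb P(T\ge\tau)<\gamma^{-1}e^{-y/b_+}.$$

The same argument applies to $-S_n$ with $b_-$.

Let $G=(1-r_T/R)/2\in[0,1]$. By (16), $\varepsilon(\eta)=\mathbb E[G\,\ell_T(\eta)]$. Define the probability measure $d\widetilde{\mathbb P}=G\,d\mathbb P/\varepsilon$. Since $\mathbb ES_T=0$ and $k_\phi\ge0$,

$$\widetilde{\mathbb E}S_T=-\varrho,\qquad\varepsilon(\eta)/\varepsilon\le\widetilde{\mathbb E}e^{\eta S_T},\qquad\widetilde{\mathbb P}(\pm S_T>y)<\frac{e^{-y/b_\pm}}{\gamma\varepsilon}\quad(y\ge0).\tag{21}$$

*Step 2: solving (11).* Integrating the tail bounds, capped at one, gives $-b_+\log\frac e{\gamma\varepsilon}<\varrho<b_-\log\frac e{\gamma\varepsilon}$. These two bounds are the limits of the left side of (11) as $p\to1$ and $p\to0$. Its derivative in $p$ is $-b_-\log\frac1{\gamma q\varepsilon}-b_+\log\frac1{\gamma p\varepsilon}<0$. Hence (11) has exactly one solution.

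*Step 3: comparison.* Put $y_+=b_+\log\frac1{\gamma p\varepsilon}$ and $y_-=b_-\log\frac1{\gamma q\varepsilon}$, and let $E$ be a unit exponential. Let $\Xi$ equal $y_++b_+E$ with probability $p$ and $-y_--b_-E$ with probability $q$. By (11), $\mathbb E\Xi=-\varrho$. Moreover, $\mathbb P(\pm\Xi>y)=e^{-y/b_\pm}/(\gamma\varepsilon)$ for $y\ge y_\pm$.

Let $f(y)$ be $e^{\eta y}$ minus the affine function that agrees with it at $-y_-$ and $y_+$. By convexity, $f\le0$ between these points. Outside them, $f$ is nonnegative and nondecreasing in the distance from the interval. Since $\Xi$ lies outside the interval, (21) gives

$$\widetilde{\mathbb E}f(S_T)\le\widetilde{\mathbb E}\max\{f(S_T),0\}\le\mathbb Ef(\Xi).$$

The affine parts cancel because the means agree, so $\widetilde{\mathbb E}e^{\eta S_T}\le\mathbb Ee^{\eta\Xi}$. The last expectation is the right side of (12). ∎

**Proof of Theorem 4.7(ii).** Dividing (11) by $\Lambda$ gives $b_-q-b_+p=\rho+O(1/\Lambda)$. Hence $p\to p_0\in(0,1)$, and the right side of (12) tends to (13). It remains to construct matching tasks.

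Fix $\vartheta<1$ with $-\vartheta b_+<\rho<\vartheta b_-$. Let $\phi_\pm$ maximize $k_\phi(\pm1/b_\pm)$, and set

$$v_\pm=\pm k'_{\phi_\pm}(\pm1/b_\pm)>0,\qquad n_\pm=\lceil\vartheta b_\pm\Lambda/v_\pm\rceil.$$

The task draws a fair sign at the start and uses the corresponding feature forever. Its state records the sign, $n$ and $S_n$. Let $B_\pm$ be the event that the sign is $\pm$, that $T=n_\pm$, and that $|S_T\mp\vartheta b_\pm\Lambda|\le\Lambda^{2/3}$.

Given the sign, and under the parameter $\theta_{\pm1/b_\pm}$, the sum $S_{n_\pm}$ has mean $\pm\vartheta b_\pm\Lambda+O(1)$ and variance $O(\Lambda)$. By Chebyshev's inequality, it lies in the required window with probability at least $1/2$ for large $\Lambda$. The density of the original law with respect to this one is $\gamma^{-n_\pm}e^{\mp S_{n_\pm}/b_\pm}$. For small $\varepsilon$ it follows that

$$\mathbb P(B_\pm)\ge\frac{1-\gamma}{4\gamma}\exp\big(-\vartheta\Lambda-\Lambda^{2/3}/b_\pm\big)\ge\varepsilon.$$

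Choose $p'$ so that $p'\,\mathbb E[S_T|B_+]+(1-p')\,\mathbb E[S_T|B_-]=-\rho\Lambda$. Then

$$p'\to p_\vartheta:=\frac{\vartheta b_--\rho}{\vartheta(b_++b_-)}\in(0,1).$$

Define

$$G=\varepsilon\Big(\frac{p'\,\mathbf 1_{B_+}}{\mathbb P(B_+)}+\frac{(1-p')\,\mathbf 1_{B_-}}{\mathbb P(B_-)}\Big).$$

For small $\varepsilon$, this is a $[0,1]$-valued function of the sign, $T$ and $S_T$. Thus $r_T=R(1-2G)$ specifies an admissible reward. The resulting task has gap exactly $\varepsilon$ and relative slope exactly $\rho\Lambda$.

Since $n_\pm k_{\phi_\pm}(t/\Lambda)=O(1/\Lambda)$, we have $\ell_T(t/\Lambda)\to e^{\pm t\vartheta b_\pm}$ uniformly on $B_\pm$. Therefore

$$\frac{\varepsilon(t/\Lambda)}\varepsilon\to p_\vartheta e^{t\vartheta b_+}+(1-p_\vartheta)e^{-t\vartheta b_-}.$$

Letting $\vartheta\uparrow1$ shows that the lower limit of the supremum is at least (13). Part (i) bounds the upper limit by the same value. ∎

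**Proof of Corollary 5.1.** On the event that $\widehat{\mathcal I}$ contains $(J(\theta),\nabla J(\theta))$, the true task is consistent with $\widehat{\mathcal I}$. The lower bound of Theorem 3.1 then holds for all $\theta'$ at once. The remaining claims are Theorem 4.4 with $\mathcal I=\mathbb R\times[\widehat\lambda-w,\widehat\lambda+w]$. For the last claim, note that failure of (14) makes the supremum finite, which forces the interval to intersect $[-\lambda_{\max},\lambda_{\max}]$. ∎
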